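# Information-Directed Sampling within a Factor $O(d)$ of Optimal at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a version of information-directed sampling (IDS) for linear bandits and linear partial monitoring whose Bayesian regret is at most $8d+2$ times that of the Bayes-optimal policy, plus $O(d\log d)$ times the expected largest gap. The bound holds for every prior with a finite mean, every compact action set and every horizon, and the algorithm does not know the horizon. No algorithm that accesses the prior through polynomially many posterior samples can reduce the factor to $o(d/\log^2 d)$. With a Gaussian prior and finitely many actions, the same algorithm attains the Graves–Lai constant, provided the factor may grow with the horizon, however slowly. The main proof uses no bound on the information ratio. It shows that any competing policy can be simulated from the data that IDS collects.

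## 1 Introduction

In a stochastic linear bandit, a learner repeatedly selects an action $x_t$ from a set $\mathcal X\subset\mathbb R^d$ and receives a noisy reward with mean $\langle x_t,\theta\rangle$, where $\theta$ is unknown. The regret of a policy $\pi$ after $n$ rounds, and its average over a prior $\xi$, are
$$R_n(\pi,\theta)=\mathbb E_\theta\Big[\sum_{t=1}^n\max_{x\in\mathcal X}\langle x-x_t,\theta\rangle\Big],\qquad \mathrm{BR}_n(\pi)=\int R_n(\pi,\theta)\,\xi(d\theta).$$
The Bayes-optimal regret $\mathrm{BR}_n^*=\inf_\pi \mathrm{BR}_n(\pi)$ is the value of a dynamic program over posteriors, which is generally intractable.

Policies are usually judged either on the worst instance or on a fixed instance as $n\to\infty$. In the second case the optimal regret is $c^*\log n$, where $c^*$ solves a convex program (Graves and Lai, 1997). Optimism and Thompson sampling miss this constant, but several other algorithms attain it (Lattimore and Szepesvári, 2017; Combes et al., 2017; Degenne et al., 2020; Tirinzoni et al., 2020). Kirschner, Lattimore, Vernade and Szepesvári (2021) showed that a frequentist form of IDS attains $c^*$ and is nearly worst-case optimal. They explained this by reading IDS as a best response to a dual variable of the program. Their finite-time bounds do not compare IDS with the best policy for the given problem and horizon, and they suggest an instance-dependent analysis of Bayesian IDS as a further direction.

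Such a comparison is close to the original purpose of IDS, which Russo and Van Roy (2018) proposed as a one-step substitute for the dynamic program. We ask whether a one-step rule can stay within a horizon-independent factor of $\mathrm{BR}_n^*$ on every problem. Thompson sampling cannot, even in the plane. Let $\theta$ be uniform on $(1,\pm1)$, with actions $(0,\pm n^{-1/2})$ and $(-1/2,1/4)$. The last action is never optimal, and a policy that avoids it has regret $\Omega(\sqrt n)$. Playing it $O(\log n)$ times identifies $\theta$.

Existing comparisons with the Bayes-optimal policy use special structure. Examples are independent arms with discounting (Gittins, 1979), smooth priors on unstructured arms as $n\to\infty$ (Lai, 1987), the number of suboptimal plays with two arms (Guha and Munagala, 2014), and a high-dimensional Gaussian limit (Singhvi et al., 2026). General bounds for IDS involve an entropy (Russo and Van Roy, 2018) or match worst-case rates up to logarithms (Kirschner et al., 2020). The finite-time results of Atsidakou et al. (2023) and Wagenmaker and Foster (2023) concern the logarithmic regime and are not ratios to $\mathrm{BR}_n^*$. We know of no earlier one-step policy with a horizon-independent ratio for general priors on linear bandits.

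**Contributions.** We multiply the information gain of IDS by a power of the determinant of the sampling design and prove the following.

- The algorithm is *within a factor $O(d)$ of Bayes-optimal at all horizons*, up to an additive constant (Theorem 4). The factor does not depend on the prior, the gaps or the number of actions.
- The factor is *optimal up to logarithms* among algorithms based on posterior samples (Theorem 8).
- The algorithm can also be made *asymptotically optimal* in frequentist regret (Theorem 7). The information gain telescopes, as Kirschner et al. (2021) hoped it might. Their assumptions of a bounded parameter set and a non-zero optimal action are not needed.

Several ingredients are borrowed. Determinant designs are those of Kiefer and Wolfowitz (1960). Foster et al. (2020) combined them with estimated gaps, extending the inverse gap weighting of Abe and Long (1999). Our charging argument is in the spirit of the Harmonic algorithm of Raghavan and Snir (1994), and the simulation is a sequential comparison of experiments (Blackwell, 1953). The splitting of Gaussian observations is known as data fission (Leiner et al., 2021).

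**Notation.** We write $\|v\|_V^2=\langle v,Vv\rangle$, use $\preceq$ for the semidefinite order, and denote identity matrices by $\mathbf 1$. The set of distributions on $\mathcal X$ is $\mathscr P(\mathcal X)$, and $e_x$ is the point mass at $x$. An *allocation* is a finite measure $\alpha$ on $\mathcal X$. Its mass is $|\alpha|$, and $f(\alpha)=\int f\,d\alpha$.

### 1.1 Setting

We work with linear partial monitoring. The action set $\mathcal X$ is a compact metric space. Action $x$ has a reward vector $\phi_x\in\mathbb R^d$ and an observation matrix $A_x\in\mathbb R^{m\times d}$, both continuous in $x$. Playing $x_t$ reveals
$$y_t=A_{x_t}\theta+\eta_t,\qquad \eta_t\sim\mathcal N(0,\mathbf 1)\text{ independently}.$$
The gap of $x$ is $\Delta_\theta(x)=\max_z\langle\phi_z-\phi_x,\theta\rangle$, the largest gap is $\Delta_{\max}(\theta)$, and $R_n(\pi,\theta)=\mathbb E_\theta\sum_{t\le n}\Delta_\theta(x_t)$. Linear bandits are the case $\phi_x=x$, $A_x=x^\top$.

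Let $M_x=A_x^\top A_x$ and $V(\alpha)=\int M_x\,\alpha(dx)$. We assume that the rows of the matrices $A_x$ together span $\mathbb R^d$, that $\phi$ is not constant, and that $\int\|\theta\|\,\xi(d\theta)<\infty$. We write $\mathrm{BR}_n^*(\sigma)$ for the optimal Bayesian regret when the noise has covariance $\sigma^2\mathbf 1$, so $\mathrm{BR}_n^*=\mathrm{BR}_n^*(1)$. Our algorithm always faces $\sigma=1$.

**Asymptotic Lower Bound.** Suppose that $\mathcal X$ is finite and $\theta$ has a unique optimal action $x^*$. Define
$$G_\theta(V)=\inf\big\{\tfrac12\|u\|_V^2:\ \langle\phi_x-\phi_{x^*},u\rangle\ge\Delta_\theta(x)\text{ for some }x\ne x^*\big\}.$$
This is the evidence that a design $V$ provides against the nearest parameter $\theta+u$ at which another action is as good as $x^*$. For $V\succ0$ it equals $\min_{x\neq x^*}\Delta_\theta(x)^2/(2\|\phi_x-\phi_{x^*}\|^2_{V^{-1}})$. The Graves–Lai constant is
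$$c^*(\theta)=\inf\{\Delta_\theta(\alpha):\ G_\theta(V(\alpha))\ge1\}.\tag{1}$$

**Theorem 1** (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). *In a finite linear bandit, suppose that $R_n(\pi,\nu)=o(n^p)$ for all $\nu\in\mathbb R^d$ and $p>0$. Then $\liminf_n R_n(\pi,\theta)/\log n\ge c^*(\theta)$ at every $\theta$ with a unique optimal action.*

## 2 Competitive Information-Directed Sampling

The algorithm proceeds in steps $s=1,2,\dots$. A step takes one round, apart from occasional extra rounds described below. The only parameter is a non-increasing sequence $\varepsilon_s\in(0,1/2]$. In step $s$ the action is drawn from
$$\mu_s\in\arg\min_{\mu\in\mathscr P(\mathcal X)}\frac{\hat\Delta_s(\mu)^2}{I_s(\mu)}.\tag{2}$$
Ties are broken by a fixed measurable rule.

**Gap Estimates.** The algorithm maintains statistics $(S_s,V_s)$, from which it forms
$$\xi_s(d\nu)\propto \exp\big(\langle S_s,\nu\rangle-\tfrac12\|\nu\|_{V_s}^2\big)\,\xi(d\nu),\qquad \hat\Delta_s(x)=\int\Delta_\nu(x)\,\xi_s(d\nu)+s^{-2}.\tag{3}$$
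The term $s^{-2}$ keeps the estimates positive. Let $\hat\theta_s$ be the mean of $\xi_s$, let $\hat x_s$ minimize $\hat\Delta_s$, and put $\delta_s=\hat\Delta_s(\hat x_s)$. Then $\hat\Delta_s(x)=\delta_s+\langle\phi_{\hat x_s}-\phi_x,\hat\theta_s\rangle$.

**Information Gain.** The empirical version of the constraint in (1) is
$$G_s(V)=\inf\big\{\tfrac12\|u\|_V^2:\ \langle\phi_x-\phi_{\hat x_s},u\rangle\ge\hat\Delta_s(x)\text{ for some }x\big\}.$$
Both $G_s$ and $G_\theta$ are infima of linear functions of $V$. They are therefore homogeneous, superadditive and upper semicontinuous. They are also finite, and positive when $V\succ0$. We set
$$I_s(\mu)=G_s(V(\mu))^{1-\varepsilon_s}\,\det(V(\mu))^{\varepsilon_s/d}.\tag{4}$$
The determinant is that of the current sampling design and does not involve past actions. By compactness the minimum in (2) is attained, and $V(\mu_s)\succ0$. The analysis uses only the following property of the minimizer.

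**Lemma 2** (Optimality condition). *For every allocation $\alpha$,*
$$\frac{2\hat\Delta_s(\alpha)}{\hat\Delta_s(\mu_s)}\ \ge\ |\alpha|+\frac{\varepsilon_s}{d}\operatorname{tr}\big(V(\mu_s)^{-1}V(\alpha)\big)+(1-\varepsilon_s)\frac{G_s(V(\alpha))}{G_s(V(\mu_s))}.$$

*Proof.* Compare $\mu_s$ with $(\mu_s+h\alpha)/(1+h|\alpha|)$ for $h>0$. Homogeneity of $I_s$ and superadditivity of $G_s$ give
$$\begin{aligned}2\log\Big(1+h\frac{\hat\Delta_s(\alpha)}{\hat\Delta_s(\mu_s)}\Big)\ge{}&\log(1+h|\alpha|)+\frac{\varepsilon_s}{d}\log\det\big(\mathbf 1+hV(\mu_s)^{-1}V(\alpha)\big)\\&+(1-\varepsilon_s)\log\Big(1+h\frac{G_s(V(\alpha))}{G_s(V(\mu_s))}\Big).\end{aligned}$$
Divide by $h$ and let $h\to0$. ∎

The first term on the right gives $\hat\Delta_s(\mu_s)\le2\delta_s$, the almost-greedy property of Kirschner et al. (2020). The third corresponds to the best-response property of Kirschner et al. (2021). The second implies
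$$\frac{M_x}{\hat\Delta_s(x)}\preceq\frac{2d}{\varepsilon_s}\cdot\frac{V(\mu_s)}{\hat\Delta_s(\mu_s)}\qquad\text{for all }x.$$
So, up to the factor $2d/\varepsilon_s$, the design $\mu_s$ buys information as cheaply as any action, in all directions at once. For this reason we never need to know which information the Bayes-optimal policy values.

**Reserve.** A sampled action has information matrix $M_{x_s}$, which equals $V(\mu_s)$ only on average. To remove this fluctuation, observations are deposited in a reserve $(Z,W)$. In each step the algorithm releases one Gaussian observation with information matrix exactly $U_s=(1-\varepsilon_s)V(\mu_s)$. Decisions depend on $Z$ only through what has been released.

When the reserve runs short, it is refilled using a fixed list $\mathcal B$ of $2d$ actions such that
$$V_{\mathcal B}:=\sum_{z\in\mathcal B}M_z\succeq M_x\qquad\text{for all }x\in\mathcal X.\tag{5}$$
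Appendix A.1 shows that such a list exists. One refill per step suffices, since $V_{\mathcal B}\succeq U_s$.

> **Algorithm 1.** Start with $S_1=Z=0$ and $V_1=W=0$. Whenever an action $x$ is played and $y$ is observed, add $A_x^\top y$ to $Z$ and $M_x$ to $W$. For $s=1,2,\dots$:
>
> 1. Compute $\mu_s$ from (2)–(4), and set $U_s=(1-\varepsilon_s)V(\mu_s)$.
> 2. Play $x_s\sim\mu_s$.
> 3. If $W\not\succeq U_s$, play every action in $\mathcal B$.
> 4. Draw $\zeta_s\sim\mathcal N(0,\,U_s-U_sW^{-1}U_s)$ and release $O_s=U_sW^{-1}Z+\zeta_s$.
> 5. Subtract $(O_s,U_s)$ from $(Z,W)$, and set $(S_{s+1},V_{s+1})=(S_s+O_s,\,V_s+U_s)$.

We call this policy IDS. Let $\mathcal F_s$ be generated by the actions and released observations before step $s$.

**Lemma 3** (Reserve). *Fix $\theta$. Given $\mathcal F_s$, the variables $x_s\sim\mu_s$ and $O_s\sim\mathcal N(U_s\theta,U_s)$ are independent. In particular, if $\theta\sim\xi$, then $\xi_s$ is the law of $\theta$ given $\mathcal F_s$. Moreover,*
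$$R_n(\mathrm{IDS},\theta)\le\mathbb E_\theta\sum_{s=1}^n\Delta_\theta(\mu_s)+\frac{2d(2+\log d)}{\varepsilon_n}\Delta_{\max}(\theta).\tag{6}$$

The proof is in Appendix A.1.

**Computational Complexity.** The gain (4) is a weighted geometric mean of concave functions, so it is concave. With $k$ actions, (2) is therefore a convex program in $k$ variables. The release takes $O(d^3)$ operations. The prior enters only through the expectations in (3), which in Theorem 4 may be replaced by sample averages (Section 2.2).

### 2.1 Regret Bounds

We prove three bounds. Theorem 4 compares IDS with the Bayes-optimal policy. Theorem 6 gives the usual $d\sqrt n$ rate for a Gaussian prior. Theorem 7 treats a fixed instance as $n\to\infty$.

**Theorem 4** (Competitive regret). *Let $K_n=d/(\varepsilon_n(1-\varepsilon_n))$. For every prior, every $n\ge1$ and every $\sigma>0$,*
$$\mathrm{BR}_n(\mathrm{IDS})\le2\Big(1+\frac{K_n}{\sigma^2}\Big)\mathrm{BR}_n^*(\sigma)+\frac{2d(2+\log d)}{\varepsilon_n}\,\mathbb E[\Delta_{\max}(\theta)]+2.$$
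*In particular, for $\varepsilon_s\equiv1/2$,*
$$\mathrm{BR}_n(\mathrm{IDS})\le(8d+2)\,\mathrm{BR}_n^*+4d(2+\log d)\,\mathbb E[\Delta_{\max}(\theta)]+2.\tag{7}$$

Whatever the growth of $\mathrm{BR}_n^*$, whether bounded, logarithmic, polynomial or irregular, IDS matches it without losing a logarithm of $n$. Averaging (7) over a geometric horizon gives the same guarantee for every discount factor.

The freedom in $\sigma$ gives a resource augmentation bound in the sense of Sleator and Tarjan (1985). For $\varepsilon_s\equiv1/2$, the factor is $10$ against an optimal policy that faces noise variance $d$. Repeating each action $d$ times shows that $\mathrm{BR}^*_n(\sqrt d)\le d\,\mathrm{BR}^*_{\lceil n/d\rceil}$. Hence, if $\mathrm{BR}_n^*\sim an^\beta$ with $\beta>0$, the limiting ratio is at most $10\,d^{1-\beta}$.

*Proof.* Fix a policy $\pi$ for noise level $\sigma$. Draw $\theta\sim\xi$ and run Algorithm 1 for $n$ steps. Alongside it we run $\pi$ on artificial observations, built from $O_1,\dots,O_n$ and independent randomness. This construction does not influence the algorithm.

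*The simulation.* Let $z_1,z_2,\dots$ be the actions requested by $\pi$. At the start of step $s$, one request $z=z_{j(s)}$ is open, and a fraction $r_s\in(0,1]$ of it remains to be served. A new request has $r_s=1$. Define
$$\ell_s=\operatorname{tr}(U_s^{-1}M_z),\qquad h_s=\min\{r_s,\ \sigma^2/\ell_s\},\qquad Y_s=h_sA_zU_s^{-1}O_s+\zeta_s',$$
where $\sigma^2/0=\infty$ and
$$\zeta'_s\sim\mathcal N\big(0,\ h_s\sigma^2\mathbf 1-h_s^2A_zU_s^{-1}A_z^\top\big).$$
This covariance is positive semidefinite because $A_zU_s^{-1}A_z^\top\preceq\ell_s\mathbf 1$.

If $h_s<r_s$, the request stays open and $r_{s+1}=r_s-h_s$. Otherwise it is closed: $\pi$ receives the sum of the vectors $Y$ assigned to it and makes its next request. At most one request is closed per step, so $j(s)\le s$.

After step $n$, close the open request with one more term drawn directly from $\mathcal N(r_{n+1}A_z\theta,\,r_{n+1}\sigma^2\mathbf 1)$. Answer all later requests with fresh observations at noise level $\sigma$.

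*The simulation is exact.* Let $\mathcal G_s$ contain $\mathcal F_s$ and the simulation up to the start of step $s$, including the open request. The added variables are functions of $\mathcal F_s$ and independent randomness. Thus $\theta$ has law $\xi_s$ given $\mathcal G_s$, for $s\le n$.

The quantities $z$, $\ell_s$ and $h_s$ are $\mathcal G_s$-measurable. By Lemma 3,
$$Y_s\mid\theta,\mathcal G_s\ \sim\ \mathcal N(h_sA_z\theta,\ h_s\sigma^2\mathbf 1).$$
Fix a request and a vector $v$. Over the terms assigned to this request, the running product of
$$\exp\big(\langle v,Y_s-h_sA_z\theta\rangle-\tfrac12h_s\sigma^2\|v\|^2\big)$$
is a martingale given $\theta$. There are at most $n+1$ terms, and their fractions sum to one. Optional stopping therefore identifies the moment generating function of their sum. Given $\theta$ and the past at the time of the request, this sum has law $\mathcal N(A_z\theta,\sigma^2\mathbf 1)$. Hence $(\theta,z_1,\dots,z_n)$ has the law of a true run of $\pi$.

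*Charging the regret.* Apply Lemma 2 with $\alpha=e_z$. Since $\varepsilon_s(1-\varepsilon_s)$ is non-increasing, for $s\le n$,
$$\hat\Delta_s(\mu_s)\le w_s\,\hat\Delta_s(z_{j(s)}),\qquad w_s=\frac{2}{1+\ell_s/K_n}.\tag{8}$$
A step that closes its request has $w_s\le2$. Any other step has $h_s=\sigma^2/\ell_s$, and so $w_s\le2K_nh_s/\sigma^2$. The fractions assigned to a request sum to at most one. On every sample path, therefore,
$$\sum_{s\le n:\ j(s)=j}w_s\le2+\frac{2K_n}{\sigma^2}\qquad\text{for each }j.$$
Now take expectations in (8). The variables $\mu_s$, $w_s$ and $z_{j(s)}$ are $\mathcal G_s$-measurable, so posterior mean gaps may be replaced by true gaps. This gives
$$\begin{aligned}\mathbb E\sum_{s=1}^n\Delta_\theta(\mu_s)&\le\mathbb E\sum_{s=1}^n\big[w_s\Delta_\theta(z_{j(s)})+(w_s-1)s^{-2}\big]\\&\le\Big(2+\frac{2K_n}{\sigma^2}\Big)\mathbb E\sum_{j=1}^n\Delta_\theta(z_j)+2.\end{aligned}$$
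The last expectation is the Bayesian regret of $\pi$. Apply (6) and take the infimum over $\pi$. ∎

Because the prior is arbitrary, the theorem also has a frequentist form.

**Corollary 5** (Pointwise comparison). *Fix a compact set $\Theta\subset\mathbb R^d$, a horizon $n$ and any policy $\pi$. There is a policy $\pi'$ that draws one of finitely many priors at random, runs Algorithm 1 with $\varepsilon_s\equiv1/2$, and satisfies*
$$R_n(\pi',\theta)\le(8d+2)R_n(\pi,\theta)+4d(2+\log d)\Delta_{\max}(\theta)+3\qquad\text{for all }\theta\in\Theta.$$

*Proof.* For a prior $\xi$ on $\Theta$, let
$$g_\xi(\theta)=R_n(\mathrm{IDS}_\xi,\theta)-(8d+2)R_n(\pi,\theta)-4d(2+\log d)\Delta_{\max}(\theta)-2.$$
This function is continuous, because the law of $n$ rounds is continuous in $\theta$ in total variation. By (7), $\int g_\xi\,d\xi\le0$. Let $\mathcal H$ be the convex hull of the functions $g_\xi$. The priors on $\Theta$ form a weakly compact convex set, so Sion's minimax theorem gives
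$$\inf_{g\in\mathcal H}\max_{\theta\in\Theta} g(\theta)=\max_\xi\inf_{g\in\mathcal H}\int g\,d\xi\le0.$$
Choose $g\in\mathcal H$ with $\max g\le1$, and use its coefficients as probabilities. ∎

Thus IDS with a suitable random prior attains the minimax rate of every game in our setting, including any logarithmic factors. The corollary does not construct the priors.

**Theorem 6** (Square-root regret). *In a linear bandit with $\|x\|\le1$ for all actions and prior $\mathcal N(0,\mathbf 1)$,*
$$\mathrm{BR}_n(\mathrm{IDS})\le4d\sqrt{n\log(1+n/d)/\varepsilon_n}+O\big(d^{3/2}\log(2d)/\varepsilon_n\big).$$

*Proof.* Let $\Lambda_s=\mathbf 1+V_s$, and let $p_s$ be the law of the optimal action $x^*(\nu)$ when $\nu\sim\xi_s$. Put
$$a=\hat\Delta_s(p_s)-s^{-2}=\int\langle x^*(\nu),\nu-\hat\theta_s\rangle\,\xi_s(d\nu).$$
Cauchy–Schwarz, Lemma 2 and the inequality $2u-1\le u^2$ give
$$a^2\le\operatorname{tr}\big(V(\mu_s)^{-1}V(p_s)\big)\operatorname{tr}\big(V(\mu_s)\Lambda_s^{-1}\big)\le\frac{2d}{\varepsilon_n}\,\frac{\hat\Delta_s(p_s)^2}{\hat\Delta_s(\mu_s)^2}\operatorname{tr}(U_s\Lambda_s^{-1}).$$
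If $a\ge s^{-2}$, it follows that $\hat\Delta_s(\mu_s)^2\le(8d/\varepsilon_n)\operatorname{tr}(U_s\Lambda_s^{-1})$. Otherwise $\hat\Delta_s(\mu_s)\le2\hat\Delta_s(p_s)\le4s^{-2}$.

Each trace $\operatorname{tr}(U_s\Lambda_s^{-1})$ is at most one, and hence at most $2\log(\det\Lambda_{s+1}/\det\Lambda_s)$. These traces therefore sum to at most $2d\log(1+n/d)$. Conclude with Cauchy–Schwarz, (6) and $\mathbb E\Delta_{\max}(\theta)\le2\sqrt d$. ∎

**Theorem 7** (Asymptotic regret). *Let $\mathcal X$ be finite and $\xi=\mathcal N(0,\mathbf 1)$. Suppose that $\varepsilon_n\log n\to\infty$, and let $\varepsilon_\infty=\lim_n\varepsilon_n$. For every $\theta\in\mathbb R^d$ with a unique optimal action,*
$$\limsup_{n\to\infty}\frac{R_n(\mathrm{IDS},\theta)}{\log n}\le\frac{c^*(\theta)}{(1-\varepsilon_\infty)^2}.$$

A constant $\varepsilon$ gives the competitive factor $O(d/\varepsilon)$ together with the asymptotic constant $(1+O(\varepsilon))c^*$. If $\varepsilon_n$ tends to zero, however slowly, the bound matches Theorem 1 exactly.

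The proof is in Appendix A.2. Once the posterior is accurate, Lemma 2 bounds the regret of a step by roughly $c^*G_\theta(U_s)$. These terms telescope by superadditivity. When their sum passes roughly $\log n$, the remaining regret is bounded.

### 2.2 Dependence on the Dimension

A *$Q$-query learner* knows the game and the horizon and has unlimited computation, but it accesses the prior only through at most $Q$ queries. A query is a positive bounded function $w$ on $\mathbb R^d$. The answer is an independent sample from the distribution proportional to $w(\nu)\xi(d\nu)$. This covers true, tempered and hypothetical posteriors. It therefore covers Thompson sampling, sample-based IDS and Monte Carlo lookahead.

Theorem 4 survives in this model. Replace the integral in (3) by an average over samples from $\xi_s$, and include the samples in $\mathcal F_s$. Let $\mathrm{err}_s$ be the largest resulting error over the actions. Lemmas 2 and 3 and inequality (8) are unchanged. Since $w_s\le2$, the bound increases by at most $3\sum_s\mathbb E[\mathrm{err}_s]$.

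With $k$ actions, gaps in $[0,1]$ and $s^3$ samples in step $s$, Hoeffding's inequality bounds this increase by $O(\sqrt{\log k})$. So $n^4$ queries suffice for the factor $8d+2$.

**Theorem 8** (Lower bound). *There is a universal constant $C$ with the following property. Let $d\ge C$ and $2\le Q\le e^{d/20}$. Let $N\ge d$ be an integer and $n=400N^2$. There is a linear bandit with $d+1$ actions in $\mathbb R^d$ such that, for every $Q$-query learner $\pi$, some prior with gaps in $[0,1]$ satisfies*
$$\mathrm{BR}_n(\pi)\ge\frac N{16}\qquad\text{and}\qquad\mathrm{BR}_n^*\le\frac{CN\log(d)\log(Q)}{d}.$$

Take $N$ to be a large power of $d$. A learner that makes $\mathrm{poly}(d,n)$ queries then has competitive factor $\Omega(d/\log^2d)$, even if an additive term polynomial in $d$ is allowed. The proof, in Appendix A.3, uses priors under which a few coordinates of $\theta$ determine the optimal action, while samples do not reveal which coordinates these are.

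## 3 Conclusion

A one-step rule can follow the Bayes-optimal regret of every linear bandit, at every horizon, within a factor that depends only on the dimension. For algorithms based on polynomially many posterior samples, the best such factor is $d$ up to logarithms. The optimality condition behind this result also yields the Graves–Lai constant.

The results have several limits. Gaussian noise is used in both the reserve and the simulation, and we do not know whether the reserve can be removed. Posterior expectations may be hard to compute for an arbitrary prior. Our proof of exact asymptotic optimality needs a slowly growing competitive factor and a unique optimal action. Unlike Kirschner et al. (2021), we do not give a frequentist worst-case bound for an explicit policy, and we have not tested the algorithm empirically.

The priors in Theorem 8 are far from Gaussian. It remains open whether Gaussian priors with bounded signal-to-noise ratio allow an efficient policy whose factor is polylogarithmic in the number of actions.

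## Appendix A. Remaining Proofs

### A.1 Properties of the Reserve

**Existence of $\mathcal B$.** Choose a list of $2d$ actions, with repetitions allowed, that maximizes $\det V_{\mathcal B}$. The maximum is positive by the spanning assumption.

Suppose that $M_x\not\preceq V_{\mathcal B}$ for some $x$. Then $V'=V_{\mathcal B}+M_x$ satisfies $\det V'>2\det V_{\mathcal B}$. Over the $2d+1$ actions $z$ of the enlarged list, the numbers $\operatorname{tr}(V'^{-1}M_z)$ sum to $d$, so one of them is below $1/2$. For this $z$,
$$\det(V'-M_z)\ge\big(1-\operatorname{tr}(V'^{-1}M_z)\big)\det V'>\det V_{\mathcal B}.$$
This contradicts maximality and proves (5).

**Proof of Lemma 3.** Fix $\theta$. We show by induction that at the start of step $s$, the matrix $W$ is $\mathcal F_s$-measurable and $Z\sim\mathcal N(W\theta,W)$ given $\mathcal F_s$. This is trivial for $s=1$.

The actions of step $s$, including any refill, depend only on $\mathcal F_s$ and fresh randomness. Conditionally on $\mathcal F_s$ and these actions, we therefore still have $Z\sim\mathcal N(W\theta,W)$ after the deposits.

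At this point $W\succeq U_s\succ0$, so the release is well defined. The pair $(O_s,Z)$ is conditionally Gaussian, $O_s$ has mean $U_s\theta$, and
$$\operatorname{Cov}(O_s)=\operatorname{Cov}(O_s,Z)=U_s.$$
Hence $Z-O_s$ is independent of $O_s$ and has law $\mathcal N((W-U_s)\theta,\,W-U_s)$. This completes the induction. It also shows that the conditional law of $O_s$ does not depend on $x_s$.

As a function of $\theta$, the conditional density of $O_s$ is proportional to $\exp(\langle O_s,\theta\rangle-\frac12\|\theta\|_{U_s}^2)$. Bayes' rule now gives the claim about $\xi_s$.

It remains to count the refills. Put $\varepsilon=\varepsilon_n$ and define
$$P_s=V_{\mathcal B}^{-1/2}M_{x_s}V_{\mathcal B}^{-1/2},\qquad\bar P_s=\mathbb E_\theta[P_s\mid\mathcal F_s],\qquad D_s=\sum_{r\le s}\big((1-\varepsilon)\bar P_r-P_r\big).$$
By (5), $0\preceq P_s\preceq\mathbf 1$, so $e^{-\varepsilon P_s}\preceq\mathbf 1-(1-e^{-\varepsilon})P_s$. Operator monotonicity of the logarithm and $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$ give
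$$\log\mathbb E_\theta[e^{-\varepsilon P_s}\mid\mathcal F_s]\preceq-\varepsilon(1-\varepsilon)\bar P_s.$$
For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). So $\operatorname{tr}e^{\varepsilon D_s}$ is a supermartingale that starts at $d$.

Let $D=\max_{0\le s\le n}\lambda_{\max}(D_s)$. Ville's inequality gives $\mathbb P_\theta(D\ge u)\le de^{-\varepsilon u}$, and hence $\mathbb E_\theta D\le(1+\log d)/\varepsilon$.

If the $j$th refill occurs in a step $s\le n$, then
$$(j-1)\mathbf 1+\sum_{r\le s}P_r\not\succeq\sum_{r\le s}(1-\varepsilon_r)\bar P_r.$$
Since $\varepsilon_r\ge\varepsilon$, this implies $D>j-1$. The expected number of refills in $n$ steps is thus at most $1+\mathbb E_\theta D\le(2+\log d)/\varepsilon$. Each refill costs at most $2d\,\Delta_{\max}(\theta)$. The first $n$ steps contain the first $n$ rounds, and (6) follows. ∎

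### A.2 Proof of Theorem 7

Fix $\theta$ with unique optimal action $x^*$, and write $c^*=c^*(\theta)$. With $\Lambda_s=\mathbf 1+V_s$, we have $\xi_s=\mathcal N(\hat\theta_s,\Lambda_s^{-1})$ and $\hat\theta_s=\Lambda_s^{-1}S_s$. The letter $C$ denotes finite constants that may depend on the game, on $\theta$ and on the tolerances $\rho$ and $\gamma$ below, but not on $s$ or $n$.

The usual confidence radius grows with $\log\det\Lambda_s$. The next lemma avoids this growth by allowing a small Euclidean error.

**Lemma 9.** *For every $\rho>0$, the process $(S_s,V_s)$ can be realized together with a random variable $\Gamma\ge0$ such that $\mathbb E_\theta e^{\Gamma^2/2+K\Gamma}<\infty$ for all $K$, and for all $s$,*
$$\hat\theta_s=\theta+u_s+v_s\qquad\text{with}\qquad\|u_s\|\le\rho,\quad\|v_s\|_{\Lambda_s}\le\Gamma.$$

*Proof.* List the rows of all the matrices $A_x$ as $a_1,\dots,a_J$. For a row $a_j$ of $A_x$, put $T_{s,j}=\sum_{r<s}(1-\varepsilon_r)\mu_r(x)$. Then $V_s=\sum_jT_{s,j}a_ja_j^\top$.

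Each $\mu_s$ is a function of $(s,S_s,V_s)$. By Lemma 3 and the strong Markov property, we may realize the process with independent standard Brownian motions $B_j$ as
$$S_s=V_s\theta+\sum_ja_jB_j(T_{s,j}).$$
For $\rho'>0$, write $B_j(T_{s,j})=T_{s,j}f_{s,j}+b_{s,j}$, where $|f_{s,j}|\le\rho'$ and $|b_{s,j}|=(|B_j(T_{s,j})|-\rho'T_{s,j})_+$. Set
$$u_s=\Lambda_s^{-1}\sum_jT_{s,j}f_{s,j}a_j,\qquad v_s=\Lambda_s^{-1}\Big(\sum_jb_{s,j}a_j-\theta\Big).$$

The vector $u_s$ is a weighted least-squares solution of the equations $\langle a_j,u\rangle=f_{s,j}$ together with the $d$ equations $u=0$. By Cramer's rule and the Cauchy–Binet formula, such a solution is a convex combination of solutions of non-singular $d\times d$ subsystems (Ben-Tal and Teboulle, 1990). There are finitely many subsystems, so $\|u_s\|\le C_0\rho'$ with $C_0$ depending only on the rows. Take $\rho'=\rho/C_0$.

Choose $c>0$ with $2c\sum_ja_ja_j^\top\preceq\mathbf 1$. Then $\Lambda_s\succeq\sum_j(T_{s,j}+2c)a_ja_j^\top$, and Cauchy–Schwarz gives
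$$\|v_s\|_{\Lambda_s}\le\Gamma:=\|\theta\|+\Big(\sum_j\Xi_j^2\Big)^{1/2},\qquad\Xi_j=\sup_{T\ge0}\frac{(|B_j(T)|-\rho'T)_+}{\sqrt{T+2c}}.$$

To bound the tail of $\Xi_j$, write $\tau=T+c$ and use the martingale $\sqrt{c/\tau}\,\exp(B_j(T)^2/(2\tau))$, which starts at one. If $\Xi_j>u$, then at some time its logarithm is at least
$$\frac{u^2}2+u\Big(\frac{uc}{2\tau}+\frac{\rho'T}{\sqrt\tau}\Big)+\Big(\frac{\rho'^2T^2}{2\tau}-\frac12\log\frac\tau c\Big).$$
The second bracket is bounded below over $T\ge0$. The infimum $\omega(u)$ of the first bracket tends to infinity with $u$. Ville's inequality gives $\mathbb P_\theta(\Xi_j>u)\le Ce^{-u^2/2-u\omega(u)}$.

So $\mathbb E_\theta e^{\Xi_j^2/2+K\Xi_j}<\infty$ for all $K$. The $\Xi_j$ are independent, and the claim for $\Gamma$ follows. ∎

**Proof of Theorem 7.** The last term of (6) is $o(\log n)$, so it suffices to bound $\mathbb E_\theta\sum_{s\le n}\Delta_\theta(\mu_s)$.

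Fix $\gamma>0$ and an allocation $\alpha$ with $G_\theta(V(\alpha))\ge1$ and $\Delta_\theta(\alpha)\le c^*+\gamma$. Gaps are Lipschitz in the parameter. For small enough $\rho$ and all large enough $s_0$, the following therefore hold.

- (a) If $\|\nu-\theta\|\le2\rho$, then $\Delta_\nu(x)\ge\Delta_\theta(x)/2$ for all $x$.
- (b) If $s\ge s_0$ and $\int\|\nu-\theta\|\,\xi_s(d\nu)\le2\rho$, then $\hat x_s=x^*$ and $\hat\Delta_s(\alpha)\le c^*+2\gamma$. Moreover, for $x\ne x^*$, both $\hat\Delta_s(x)$ and $\hat\Delta_s(x)-\delta_s$ are within a factor $e^\gamma$ of $\Delta_\theta(x)$.

Take $\Gamma$ from Lemma 9 and set $L=(\Gamma+\sqrt d)^2/\rho^2$. Call a step *early* if $\lambda_{\min}(\Lambda_s)<L$. Call it *late* if it is not early and $s\ge s_0$. The remaining steps cost at most $s_0\Delta_{\max}(\theta)$.

*Early steps.* The ellipsoid $\{\nu:\|\nu-\theta-u_s\|_{\Lambda_s}\le\rho\}$ lies within distance $2\rho$ of $\theta$. Its $\xi_s$-mass is at least $e^{-(\Gamma+\rho)^2/2}/C$. By (a),
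$$\Delta_\theta(\mu_s)\le Ce^{(\Gamma+\rho)^2/2}\,\hat\Delta_s(\mu_s).\tag{9}$$
Lemma 9 also gives $\max_x\hat\Delta_s(x)\le C(1+\Gamma)$. Apply Lemma 2 to the counting measure on $\mathcal X$, whose design matrix is positive definite. For $s\le n$ this yields
$$\hat\Delta_s(\mu_s)\le\frac{C(1+\Gamma)}{\varepsilon_n}\lambda_{\min}(U_s)\le\frac{C(1+\Gamma)}{\varepsilon_n}\big(\lambda_{\min}(\Lambda_{s+1})-\lambda_{\min}(\Lambda_s)\big).$$
Sum over the early steps up to $n$, bounding the last one directly. The total is at most $C(1+\Gamma)^3/\varepsilon_n$. By (9) and Lemma 9, the expected regret of these steps is at most $C/\varepsilon_n=o(\log n)$.

*Late steps.* Here
$$\int\|\nu-\theta\|\,\xi_s(d\nu)\le\rho+\frac{\Gamma+\sqrt d}{\sqrt L}=2\rho,$$
so (b) applies. In particular $G_s$ is within a factor $e^{2\gamma}$ of $G_\theta$. Since $\hat\Delta_s(\mu_s)\le2\delta_s$,
$$\Delta_\theta(\mu_s)\le e^\gamma\big(\hat\Delta_s(\mu_s)-\delta_s\big)\le\tfrac12e^\gamma\hat\Delta_s(\mu_s)\le e^\gamma\delta_s.\tag{10}$$
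Use the last term of Lemma 2 with the allocation $\alpha$ to bound $\frac12\hat\Delta_s(\mu_s)$. Together with (10) and superadditivity, this gives
$$\Delta_\theta(\mu_s)\le c'\,G_\theta(U_s)\le c'\big(G_\theta(\Lambda_{s+1})-G_\theta(\Lambda_s)\big),\qquad c'=\frac{e^{5\gamma}(c^*+2\gamma)}{(1-\varepsilon_{s_0})^2}.$$
Also $G_\theta(U_s)\le C$. The late steps with $G_\theta(\Lambda_s)<e^{2\gamma}\log n$ therefore cost at most $c'(e^{2\gamma}\log n+C)$ in total.

For the other late steps, use the bound $\mathbb E X_+\le v\,e^{-a^2/(2v^2)}$ for $X\sim\mathcal N(-a,v^2)$ with $a\ge0$. By (b),
$$\delta_s-s^{-2}\le\sum_{x\ne x^*}\int\langle\phi_x-\phi_{x^*},\nu\rangle_+\,\xi_s(d\nu)\le C\exp\big(-e^{-2\gamma}G_\theta(\Lambda_s)\big)\le\frac Cn.$$
By (10), these steps cost at most $C$ up to step $n$.

Hence $\limsup_nR_n(\mathrm{IDS},\theta)/\log n\le e^{2\gamma}c'$. Let $s_0\to\infty$ and then $\gamma\to0$. ∎

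### A.3 Proof of Theorem 8

*Construction.* Put $p=d-2$, $L=40Q$, $\beta=1/(400N)$ and $\gamma=\sqrt{p/(400N)}$. For large $d$ we have $p\ge400$ and $\log L\le p/16$.

By the Gilbert–Varshamov bound, there is a code $\mathcal U\subset\{\pm1\}^p$ with $|\mathcal U|\ge e^{p/8}$ whose distinct words differ in at least $p/4$ coordinates. Parameters have the form $\theta=(1,b,u)$ with $b\in\{\pm1\}$ and $u\in\mathcal U$.

The actions are two *bets* $(0,\pm\beta,0)$ and $p+1$ *probes* $(-1/2,0,\gamma v)$, where $v$ is zero or a standard basis vector of $\mathbb R^p$. These actions span $\mathbb R^d$. The bet with sign $b$ is optimal, the other bet has gap $2\beta$, and each probe has gap in $[1/4,1]$.

For a labelling $F:\mathcal U\to\{\pm1\}$, the prior $\xi_F$ draws $u$ uniformly and sets $b=F(u)$. Let $q$ be the smallest integer with $(L+1)^2(3/4)^q\le1/20$, so that $q=O(\log Q)$. We choose $F$ at random as
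$$F(u)=f(u_{i_1},\dots,u_{i_q}),$$
where the indices are independent and uniform, and $f:\{\pm1\}^q\to\{\pm1\}$ is a uniformly random function.

*The optimal regret is small.* A policy that knows $F$ can probe each of the $q$ coordinates $r=\lceil4\gamma^{-2}\log d\rceil$ times and then bet. Each estimated sign is wrong with probability at most $d^{-2}$. For every such $F$, therefore,
$$\mathrm{BR}_n^*\le qr+2\beta nq/d^2\le CN\log(d)\log(Q)/d.$$

*Answering queries.* A query $w$ can be answered by looking up labels. Give each pair $(b,u)\in\{\pm1\}\times\mathcal U$ an independent exponential clock of rate $w(1,b,u)$. Inspect the pairs in the order in which they ring, and return the first with $b=F(u)$. The answer has the required law.

Stop the run if it is about to look up more than $L$ distinct labels or to play more than $N$ probes. Let $(1,b^*,u^*)$ be the true parameter. Let $\hat b$ be the sign of the more frequent bet in the stopped run, with a fixed rule for ties. Let $E$ be the event that the run is stopped for too many lookups or that $\hat b=b^*$. We show that $\mathbb P(E)\le3/4$, using two changes to the experiment.

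*First change: independent labels.* Replace $F$ by independent fair signs. Including $u^*$, the stopped run involves at most $L+1$ codewords. Generate their labels only when needed. The two experiments then agree until two distinct codewords in the run coincide on $i_1,\dots,i_q$.

In the new experiment the run is independent of these indices. Such a coincidence therefore has probability at most $(L+1)^2(3/4)^q\le1/20$.

*Second change: uninformative bets.* Next replace the observations from bets by pure noise. The relative entropy between the experiments is at most $n\beta^2/2=1/800$. By Pinsker's inequality, probabilities change by at most $1/40$.

*The modified experiment.* Labels that have not been looked up are now independent of the run. So each new lookup ends its query with probability $1/2$, and the expected number of distinct lookups is at most $2Q$. By Markov's inequality, the run is stopped for too many lookups with probability at most $1/20$.

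Let $E'$ be the event that the label of $u^*$ is looked up. If the signal $\gamma u_i^*$ is also removed from the probes, the run becomes independent of $u^*$. Then $E'$ has probability at most $L/|\mathcal U|\le e^{-p/16}$. The relative entropy of the modified experiment with respect to this one is at most $N\gamma^2/2=p/800$. By data processing, in the modified experiment,
$$\mathbb P(E')\le\frac{p/800+\log2}{p/16}\le\frac1{20}.$$
Outside $E'$, the sign $b^*$ is fair and independent of the run. So in the modified experiment, $\mathbb P(E)\le\frac12+\frac1{20}+\frac1{20}$. In the original experiment,
$$\mathbb P(E)\le\tfrac12+\tfrac3{20}+\tfrac1{40}<\tfrac34.$$

*Regret outside $E$.* If the learner plays more than $N$ probes, its regret is at least $N/4$. Otherwise, outside $E$, it completes the run and plays the wrong bet at least $(n-N)/2\ge n/4$ times. This costs at least $2\beta n/4=N/2$.

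Averaged over $F$, the Bayesian regret is thus at least $N/16$. Some prior $\xi_F$ attains this bound. ∎
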